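\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Dimension for Subspace Structure Preservation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data with $K$ classes are often modeled by $K$ independent subspaces, and Arpit, Nwogu and Govindaraju proposed keeping such classes independent with $2K$ projection vectors. We first show that the exact number is $K$, and that it can be attained without worsening any one-versus-rest margin. Our main result determines the cost of also keeping the geometry. For subspaces of dimension $d$, the worst-case number of vectors needed to preserve squared lengths within a factor $1\pm\eps$ on the sum of any $s$ classes, and hence their independence and margins, is
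\[
\Theta\Big(\min\Big\{Kd,\ \frac{s\,(d+\log(eK/s))}{\eps^2},\ \frac{s^2\,(d+\log(2+\eps^2K/s^2))}{\eps^2}\Big\}\Big),
\]
with absolute constants, for all $2\le s\le K$, $d\ge1$ and $0<\eps\le1/2$. The case $d=1$, $s=2$ corresponds to the sharp Johnson--Lindenstrauss bound completed by Jain in 2026. We also obtain the optimal number of rows of a restricted isometry, jointly in sparsity and distortion, whenever $s\ge\log(eK/s)$.
\end{abstract}

\section{Introduction}

In face recognition, motion segmentation and related tasks, each class of data lies near a linear subspace. Algorithms for these tasks rely on the independence of the subspaces and on the angles between them, so a dimensionality reduction step should protect both. Arpit, Nwogu and Govindaraju \cite{ang} asked how many projection vectors this takes. Their main theorem asserts that $2K$ vectors keep $K$ classes independent. It gives no bound on the resulting margins or lengths, and no lower bound on the number of vectors.

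Quantitative guarantees have mostly come from random projections \cite{jl,magen,sarlos}. For $K$ subspaces of dimension $d$, a random map to $O(\eps^{-2}(d+\log K))$ dimensions preserves pairwise affinities and principal angles \cite{llg,jlg}. With $O(\eps^{-2}s(d+\log(eK/s)))$ dimensions it is nearly isometric on the sum of any $s$ subspaces \cite{bddw,bd}. A map adapted to the data can do better. For the pairwise distances of $K$ points, Jain \cite{jain} proved that $O(\eps^{-2}\log(2+\eps^2K))$ dimensions suffice, matching the lower bounds of Larsen and Nelson \cite{ln} and Alon and Klartag \cite{ak}. That gain comes from comparing the number of constraints with the number of entries of a Gram matrix. It disappears for triples, which impose about $K^3$ constraints on $K^2$ entries. Independence, however, is not a pairwise property.

In this paper we determine the optimal dimension for every $s$. We begin with an elementary argument that lowers $2K$ to the optimal $K$ and controls the margins. We then prove the formula in the abstract. The upper bound holds for arbitrary subspaces, however badly conditioned, because its proof counts the parameters of a dual certificate in place of the constraints. The lower bound holds already for independent subspaces. Together the two results also show how far below $K$ one can go when only $s$ classes at a time must stay separated. To our knowledge, neither the third term of the upper bound for $s\ge3$ nor the matching lower bound for growing $s$ was known.

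\section{Preliminaries}

Let $S_1,\dots,S_K$ be subspaces of $\R^n$, with $K\ge2$. For $I\subseteq[K]=\{1,\dots,K\}$ put $S_I=\sum_{k\in I}S_k$. The subspaces are \emph{independent} if the sum $S_{[K]}$ is direct. A reduction with $m$ \emph{projection vectors} is a matrix $A\in\R^{m\times n}$, whose rows are these vectors.

\begin{definition}[Subspace margin \cite{ang}]
The margin $\gamma(E,F)$ of nonzero subspaces $E,F$ is the maximum of $\ip uv$ over unit vectors $u\in E$, $v\in F$. A smaller margin means better separation.
\end{definition}

\begin{definition}[Structure preservation of order $s$]
Let $\Sigma_s=\bigcup_{|T|=s}S_T$. The matrix $A$ is an $(s,\eps)$-embedding of $S_1,\dots,S_K$ if
\[
\big|\,\|Ax\|^2-\|x\|^2\big|\le\eps\|x\|^2\qquad\text{for all }x\in\Sigma_s .
\]
\end{definition}

Throughout, $2\le s\le K$, $d\ge1$ and $0<\eps\le1/2$. An $(s,\eps)$-embedding is injective on each $S_T$ with $|T|=s$, so any $s$ independent classes keep their dimensions and their independence. It also satisfies $|\ip{Au}{Av}-\ip uv|\le\eps$ for unit $u,v\in S_T$. Hence
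\begin{equation}\label{eq:margin}
|\gamma(AS_I,AS_J)-\gamma(S_I,S_J)|\le\frac{2\eps}{1-\eps}\le4\eps\qquad\text{whenever }|I\cup J|\le s .
\end{equation}
Our goal is to find the least number of rows of such a matrix. We write
\[
L=\log\frac{eK}{s},\qquad q=\frac{\eps^2K}{s^2},\qquad \ell=\log(2+q),
\]
\[
\Phi(K,d,s,\eps)=\min\Big\{Kd,\ \frac{s(d+L)}{\eps^2},\ \frac{s^2(d+\ell)}{\eps^2}\Big\}.
\]
Note that $\ell\le L$. The letters $c,C$ denote positive absolute constants that may change between occurrences. For matrices, $\|\cdot\|$ is the operator norm, and $\ip\cdot\cdot$ and $\|\cdot\|_F$ are the Frobenius inner product and norm.

Besides standard convexity and probability, we use two published results.
\begin{itemize}
\item[(W)] (Warren \cite{warren}, Pollack and Roy \cite{pr}; see \cite{alon}.) If $D\ge p\ge1$, then $D$ real polynomials of degree at most $2$ in $p$ variables take at most $(16eD/p)^p$ sign patterns in $\{-1,0,1\}^D$.
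\item[(AK)] (Alon and Klartag \cite[Corollary 2.3]{ak}.) If $2/\sqrt K\le\delta\le1/10$, there are $K$ points in a Euclidean unit ball whose squared distances can be reproduced in $\R^m$ with additive error $\delta$ only if $m\ge c\,\delta^{-2}\log(2+\delta^2K)$.
\end{itemize}
We need (AK) only for the lower bound with $s\in\{2,3\}$.

\section{Proposed Approach}

We start with the question of \cite{ang}, in which a class is allowed to collapse to a line. The construction uses directions orthogonal to all classes but one, a familiar device in signal processing \cite{hc}.

\begin{theorem}\label{th:K}
Let $S_1,\dots,S_K$ be nonzero independent subspaces, and let $X$ be a finite set of nonzero vectors in their union. There is a matrix $A$ with $K$ orthonormal rows such that $AS_1,\dots,AS_K$ are independent lines, $Ax\ne0$ for all $x\in X$, and
\[
\gamma(AS_I,AS_{[K]\setminus I})\le\gamma(S_I,S_{[K]\setminus I})\qquad\text{for all }\emptyset\ne I\subsetneq[K].
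\]
No matrix with fewer than $K$ rows gives nonzero independent images.
\end{theorem}

\begin{proof}
The last claim is a dimension count. For the rest, enlarge $X$ so that it meets every $S_k$. Let $V=S_{[K]}$ and $F_k=V\cap(S_{[K]\setminus\{k\}})^\perp$. By independence, no nonzero vector of $S_k$ is orthogonal to $F_k$. Finitely many proper subspaces cannot cover $F_k$, so some $p_k\in F_k$ has $\ip{p_k}x\ne0$ for all $x\in X\cap S_k$. The map
\begin{equation}\label{eq:collapse}
A_0x=(\ip{p_1}x,\dots,\ip{p_K}x)
\end{equation}
sends $S_k$ onto the $k$th coordinate axis. Thus $W=\operatorname{span}(p_1,\dots,p_K)$ has dimension $K$. Let $\Pi$ be the orthogonal projection onto $W$. Since $A_0=A_0\Pi$ and $A_0$ is injective on $W$, the images $\Pi S_k$ are independent lines and $\Pi x\ne0$ on $X$.

Let $Q$ be the projector of $V$ onto $S_I$ along $S_{[K]\setminus I}$, and let $\gamma$ be the margin of this pair. The least distance from a unit vector of $S_I$ to $S_{[K]\setminus I}$ is $\sqrt{1-\gamma^2}$, so $\|Q\|=(1-\gamma^2)^{-1/2}$. The corresponding projector $\bar Q$ of $W$ for the two images satisfies $\bar Q\Pi=\Pi Q$ on $V$. Hence $\bar Qw=\Pi Qw$ for $w\in W$, and $\|\bar Q\|\le\|Q\|$. This is the margin inequality. Take an orthonormal basis of $W$ as the rows of $A$.
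\end{proof}

Theorem \ref{th:K} implies the existence statement of \cite{ang}. The particular construction there takes any principal vector pair between each class and the sum of the others, and it can fail. Let $e_1,f_1,e_2,f_2,e_3,f_3$ be orthonormal and $S_k=\operatorname{span}(e_k,f_k)$. The pairs $(e_1,(f_2+f_3)/\sqrt2)$, $(e_2,e_3)$ and $(e_3,e_1)$ are admissible, yet they give $f_2$ and $f_3$ the same nonzero image.

Collapsing a class discards its internal geometry. Our main theorem gives the cost of keeping it.

\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ such that the following holds for all $2\le s\le K$, $d\ge1$ and $0<\eps\le1/2$.
\begin{itemize}
\item[(a)] Any $K$ subspaces of dimension at most $d$, independent or not, have an $(s,\eps)$-embedding with at most $C\,\Phi(K,d,s,\eps)$ rows.
\item[(b)] There are $K$ independent subspaces of dimension $d$ for which every $(s,\eps)$-embedding has at least $c\,\Phi(K,d,s,\eps)$ rows.
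\end{itemize}
\end{theorem}

We prove (a) here and (b) in Section \ref{sec:just}. For (a) we follow the outer scheme of Jain \cite{jain}: find a symmetric contraction $H$ with many eigenvalues equal to $-1$ and a small quadratic form on the data, apply $(I+H)^{1/2}$, and repeat. The new part is the construction of $H$. We maximize a random linear functional, as Eldan and Singh \cite{es} do for discrepancy. We then show that the functional cannot be written with a dual certificate of low rank, using Maurey's sampling argument \cite{pisier} and Warren's method of sign patterns. This takes two lemmas.

\begin{lemma}\label{lem:far}
There is an absolute constant $\beta\in(0,1/8]$ with the following property. Let $S_1,\dots,S_K\subseteq\R^n$ have dimension at most $d$, and let $N\ge1$ be an integer with
\begin{equation}\label{eq:budget}
N\cdot\min\Big\{s(d+L),\ s^2\Big(d+\log\Big(2+\frac{K^2}{Ns^2}\Big)\Big)\Big\}\le\beta n^2 .
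\end{equation}
Let $\mathcal V$ be the set of $n\times n$ matrices $R+\sum_{i=1}^Na_ix_ix_i^T$ with $\operatorname{rank}R\le\beta n$, $a_i\in\R$ and $x_i\in\Sigma_s$. With probability at least $1-2^{-n(n+1)/10}$, a uniformly random symmetric matrix $G$ with entries $\pm1$ satisfies $\|G-V\|_F>n/4$ for all $V\in\mathcal V$.
\end{lemma}

\begin{proof}
We claim that $\mathcal V$ is covered by the images of at most $e^{\beta n^2}$ quadratic maps, each in at most $4\beta n^2$ variables. Write $R=R_1R_2^T$ with $R_1,R_2\in\R^{n\times\lfloor\beta n\rfloor}$. This uses at most $2\beta n^2$ variables. Fix a spanning list of $d$ vectors for each $S_k$.

Suppose the first term attains the minimum in \eqref{eq:budget}. Choose sets $T_i$ of size $s$ with $x_i\in S_{T_i}$. There are $\binom Ks^N\le e^{NsL}\le e^{\beta n^2}$ choices. Each $a_ix_ix_i^T$ has the form $uv^T$ with $u,v\in S_{T_i}$, so $2Nsd\le2\beta n^2$ further variables suffice.

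Suppose the second term attains the minimum, and put $t=Ns^2$. Expanding each $x_i$ into $s$ class components writes $\sum_ia_ix_ix_i^T$ as a sum of $t$ matrices $uv^T$, each with $u\in S_j$ and $v\in S_k$ for some $(j,k)\in[K]^2$. The order of the summands is irrelevant, so we only have to choose a multiset of $t$ pairs. The number of choices is
\[
\binom{K^2+t-1}{t}\le\big(e(1+K^2/t)\big)^t\le e^{\beta n^2},
\]
and $2td\le2\beta n^2$ further variables suffice. This proves the claim.

Consider the $D=n(n+1)/2$ entries on or above the diagonal, and note that $4\beta n^2\le D\le n^2$. The bound in (W) increases with $p$ for $p\le D$. So on $\mathcal V$ these entries take at most
\[
e^{\beta n^2}(4e/\beta)^{4\beta n^2}\le2^{n^2/8}\le2^{D/4}
\]
sign patterns, once $\beta$ is a small enough constant. Replace the zeros in each pattern by $+1$. A Hamming ball of radius $D/8$ in $\{\pm1\}^D$ has at most $2^{0.55D}$ points. Hence, with probability at least $1-2^{-D/5}$, the matrix $G$ differs from every pattern in more than $D/8$ positions. At each such position $|G_{ij}-V_{ij}|\ge1$. Thus $\|G-V\|_F^2>D/8\ge n^2/16$.
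\end{proof}

\begin{lemma}\label{lem:rank}
Under the hypotheses of Lemma \ref{lem:far}, put $\tau=4\sqrt{n/N}$. There is a symmetric $H$ with $\|H\|\le1$, $\operatorname{rank}(I+H)\le(1-\beta/2)n$, and $|x^THx|\le\tau\|x\|^2$ for all $x\in\Sigma_s$.
\end{lemma}

\begin{proof}
In the space of symmetric matrices, define
\[
\Delta=\operatorname{conv}\{\pm xx^T:x\in\Sigma_s,\ \|x\|\le1\},\qquad
\mathcal C=\{H:\ip YH\le\tau\text{ for all }Y\in\Delta\},
\]
and let $\mathcal B$ be the unit ball of the operator norm. The set $\Delta$ is compact and symmetric. Fix $G$ satisfying the conclusion of Lemma \ref{lem:far}, and let $H$ maximize $\ip GH$ over $\mathcal C\cap\mathcal B$.

The origin is interior to both $\mathcal C$ and $\mathcal B$, so the normal cone of their intersection at $H$ is the sum of their normal cones \cite[Corollary 23.8.1]{rock}. Thus $G=G_1+G_2$, where $H$ maximizes $\ip{G_1}\cdot$ over $\mathcal C$ and $\ip{G_2}\cdot$ over $\mathcal B$. Both maxima are nonnegative. Write $\ip{G_1}H=\tau\rho$. The bipolar theorem gives $G_1\in\rho\Delta$, and
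\[
\tau\rho\le\ip GH\le\|G\|_F\|H\|_F\le n^{3/2}.
\]
So $G_1=\rho\,\E Y$ for a random matrix $Y=\pm xx^T$ with $x\in\Sigma_s$ and $\|Y\|_F\le1$. For independent copies $Y_1,\dots,Y_N$,
\[
\E\Big\|G_1-\frac\rho N\sum_{i=1}^NY_i\Big\|_F^2\le\frac{\rho^2}N\le\frac{n^3}{\tau^2N}=\frac{n^2}{16}.
\]
Some outcome therefore puts $G$ within distance $n/4$ of $G_2+\frac\rho N\sum_iY_i$. This matrix cannot lie in $\mathcal V$, so $\operatorname{rank}G_2>\beta n$.

Let $G_2=\sum_i\nu_iz_iz_i^T$ be a spectral decomposition. Optimality over $\mathcal B$ gives $\sum_i\nu_iz_i^THz_i=\sum_i|\nu_i|$. As $\|H\|\le1$, this forces $Hz_i=\operatorname{sign}(\nu_i)z_i$ whenever $\nu_i\ne0$. Hence $1$ or $-1$ is an eigenvalue of $H$ of multiplicity at least $\beta n/2$. Replace $H$ by $-H$ if necessary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(a)]
Let $\Lambda=\min\{s(d+L),s^2(d+\ell)\}\ge1$. Fix $\alpha\in(0,1)$ with $\alpha(2+\log(2/\alpha))\le\beta$, and let $C_0\ge1/\alpha$ be a large constant. Suppose that the subspaces lie in $\R^n$ with $n>C_0\Lambda/\eps^2$. Then $\alpha n^2/\Lambda\ge1$, so
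\[
N=\lfloor\alpha n^2/\Lambda\rfloor\ge\alpha n^2/(2\Lambda).
\]
We check \eqref{eq:budget}. It is immediate if $\Lambda=s(d+L)$. Otherwise $\Lambda=s^2u$ with $u=d+\ell\ge1$. Then $K/n\le q/u$, and $t=Ns^2$ lies between $\alpha n^2/(2u)$ and $\alpha n^2/u$. It follows that $K^2/t\le2q^2/\alpha$, and
\[
t\big(d+\log(2+K^2/t)\big)\le\frac{\alpha n^2}{u}\big(d+2\ell+\log(2/\alpha)\big)\le\beta n^2 .
\]

Take $H$ from Lemma \ref{lem:rank}. The map $(I+H)^{1/2}$ has a range of dimension at most $(1-\beta/2)n$. It changes squared lengths on $\Sigma_s$ by factors in $[1-\tau,1+\tau]$, where $\tau\le\sqrt{32\Lambda/(\alpha n)}$. The images of the $S_k$ again have dimension at most $d$, and their set $\Sigma_s$ is the image of the old one. So the step can be repeated.

Start with the orthogonal projection onto $S_{[K]}$, which has dimension at most $Kd$. Repeat the step while the dimension exceeds $C_0\Lambda/\eps^2$. The dimensions fall geometrically, so the errors $\tau_j$ of the steps satisfy
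\[
\sum_j\tau_j\le\eps\sqrt{\frac{32}{\alpha C_0}}\ \sum_{i\ge0}(1-\beta/2)^{i/2}\le\frac\eps2
\]
if $C_0$ is large enough. Then $\prod_j(1-\tau_j)\ge1-\eps$ and $\prod_j(1+\tau_j)\le e^{\eps/2}\le1+\eps$. The composition is an $(s,\eps)$-embedding into at most $\min\{Kd,C_0\Lambda/\eps^2\}$ dimensions.
\end{proof}

\subsection{Implementation}

Algorithm \ref{alg} records the construction, with $\alpha,\beta,C_0,\Lambda$ as above. It needs a spanning set for each class. If the columns of $B_T$ are an orthonormal basis of the current image of $S_T$, then $H\in\mathcal C$ means $-\tau I\preceq B_T^THB_T\preceq\tau I$ for all $|T|=s$. Each maximization is therefore a semidefinite program.

\begin{algorithm}[ht]
\caption{Computation of an $(s,\eps)$-embedding}\label{alg}
\begin{algorithmic}
\STATE $A\leftarrow$ a matrix whose rows are an orthonormal basis of $S_{[K]}$
\WHILE{the number $n$ of rows of $A$ exceeds $C_0\Lambda/\eps^2$}
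\STATE $\tau\leftarrow4\sqrt{n/\lfloor\alpha n^2/\Lambda\rfloor}$; form $\mathcal C$ for $AS_1,\dots,AS_K$
\REPEAT
\STATE draw a symmetric sign matrix $G$; let $H$ maximize $\ip GH$ over $\mathcal C\cap\mathcal B$
\UNTIL{$\operatorname{rank}(I+\sigma H)\le(1-\beta/2)n$ for some $\sigma\in\{\pm1\}$}
\STATE $A\leftarrow(I+\sigma H)^{1/2}A$, written in an orthonormal basis of its range
\ENDWHILE
\STATE \textbf{return} $A$
\end{algorithmic}
\end{algorithm}

\subsection{Justification}\label{sec:just}

We now show that no method can use fewer vectors, up to a constant factor. View $\R^{Kd}$ as $K$ blocks of $d$ coordinates. A vector is \emph{$s$-block-sparse} if at most $s$ of its blocks are nonzero. The first step of the next proof is the classical counting argument of \cite[Theorem 6.8]{fr}. The additional term comes from a change of measure.

\begin{lemma}\label{lem:sub}
Let $M$ be a symmetric $Kd\times Kd$ matrix with $|x^TMx|\le\delta\|x\|^2$ for all $s$-block-sparse $x$. Then
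\[
\delta^2\ge c\,s\,(d+\min\{sd,L\})\,\frac{\|M\|_F^2}{(Kd)^2}.
\]
\end{lemma}

\begin{proof}
By scaling, assume $\|M\|_F=Kd$. Put $r=\lfloor s/2\rfloor\ge s/3$ and $\kappa=\delta/\sqrt r$. The hypothesis implies that
\begin{equation}\label{eq:sub}
\text{every submatrix on at most $r$ block rows and $r$ block columns has norm at most }\kappa\sqrt r .
\end{equation}
Partition $M$ into at most $(2K/r)^2$ such submatrices, each of rank at most $rd$. This gives $(Kd)^2\le(2K/r)^2\cdot rd\cdot\kappa^2r$, that is, $\kappa^2\ge d/4$. Since $\log(K/r)\ge L/2$, it remains to show that $\kappa^2\ge c\min\{rd,\log(K/r)\}$. We may therefore assume
\[
\kappa^2\le rd/48^2\qquad\text{and}\qquad\kappa^2\le K/(4r).
\]

\emph{Heavy rows.} By \eqref{eq:sub}, any $r$ blocks of a single row have total squared norm at most $\kappa^2r$. By averaging, each row has squared norm at most $K\kappa^2$. Call a row heavy if its squared norm is at least $Kd/2$. Heavy rows carry at least half of $\|M\|_F^2$, so there are at least $Kd^2/(2\kappa^2)$ of them. We can thus select at least $K/(2\kappa^2)$ heavy rows that lie in distinct block rows.

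Fix a selected row $w=(w_1,\dots,w_K)$, with $w_j\in\R^d$. Let $b_j=\|w_j\|$ if $\|w_j\|\le\kappa$, and $b_j=0$ otherwise. Fewer than $r$ blocks have norm above $\kappa$, so their total squared norm is at most $\kappa^2r\le K/4$. Hence
\[
\sigma^2:=\frac1K\sum_jb_j^2\ge\frac d4 .
\]

\emph{A random test vector.} Let $\xi\in\R^{Kd}$ have a standard Gaussian vector $g\in\R^d$ in a uniformly random block $J$, and zeros elsewhere. Let $x$ be the sum of $r$ independent copies of $\xi$. Its law $\mathbb P$ does not depend on $w$. We claim that
\begin{equation}\label{eq:tail}
\mathbb P\big(\ip wx>\kappa\|x\|\big)\ge\tfrac14e^{-6912\kappa^2}.
\end{equation}
Put $\lambda=48\kappa/\sqrt r$, $p=\min\{1,\lambda\}$ and $\theta=\max\{1,\lambda\}$. Then $p\theta=\lambda$ and $\lambda\le\theta\le\sqrt d$. Choose unit vectors $\hat w_j$ with $w_j=\|w_j\|\hat w_j$. Define a new law $\mathbb Q$ for $(J,g)$ by the density
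\[
f=\frac1Z\Big(1+\frac{p\,b_J}{\sigma}\,e^{\theta\ip g{\hat w_J}-\theta^2/2}\Big),\qquad Z=1+\frac{p\,\E b_J}{\sigma}\in[1,2].
\]
Under the original law, $\E f^2=1+\operatorname{Var}f\le1+p^2e^{\theta^2}\le e^{3\lambda^2}$.

The law $\mathbb Q$ is a mixture of the original law and a law in which $g$ is shifted by $\theta\hat w_J$. So the $j$th block of $\E_{\mathbb Q}\xi$ is $\lambda b_j\hat w_j/(ZK\sigma)$, and
\begin{align*}
\E_{\mathbb Q}\ip w\xi&=\lambda\sigma/Z\ge\lambda\sqrt d/4,&
\|\E_{\mathbb Q}\xi\|^2&\le\lambda^2/K\le d/K,\\
\E_{\mathbb Q}\ip w\xi^2&\le\kappa^2+\kappa^2(1+\theta^2)\le3\kappa^2d,&
\E_{\mathbb Q}\|\xi\|^2&\le d+\theta^2\le2d .
\end{align*}
Now draw all $r$ copies independently from $\mathbb Q$. Then $\ip wx$ has mean at least $12\kappa\sqrt{rd}$ and variance at most $3\kappa^2rd$, while $\|x\|^2$ has mean at most $2rd+r^2d/K\le3rd$. By the inequalities of Chebyshev and Markov, each of the events $\ip wx\le8\kappa\sqrt{rd}$ and $\|x\|\ge4\sqrt{rd}$ has probability at most $3/16$. So the event in \eqref{eq:tail} has probability at least $1/2$ under the new law. By Cauchy--Schwarz, its probability under $\mathbb P$ is at least $\frac14(\E f^2)^{-r}\ge\frac14e^{-3r\lambda^2}$. This is \eqref{eq:tail}.

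\emph{Counting.} The vector $x$ is always $r$-block-sparse. By \eqref{eq:sub}, fewer than $r$ selected rows can satisfy $\ip wx>\kappa\|x\|$ at once. Taking expectations gives
\[
r\ge\frac K{8\kappa^2}\,e^{-6912\kappa^2}.
\]
Thus $\log(K/r)\le6912\kappa^2+\log(8\kappa^2)\le6920\kappa^2$.
\end{proof}

\begin{proposition}\label{prop:rip}
Let $\delta>0$, and let every column of $A\in\R^{m\times Kd}$ have squared norm at least $1/2$. If $|\|Ax\|^2-\|x\|^2|\le\delta\|x\|^2$ for all $s$-block-sparse $x$, then
\[
m\ge c\min\Big\{Kd,\ \frac{s\,(d+\min\{sd,L\})}{\delta^2}\Big\}.
\]
\end{proposition}

\begin{proof}
We may assume $m\le Kd/16$. The matrix $A^TA$ has rank at most $m$ and trace at least $Kd/2$. Hence
\[
\|A^TA-I\|_F\ge\frac{Kd}{2\sqrt m}-\sqrt{Kd}\ge\frac{Kd}{4\sqrt m}.
\]
Apply Lemma \ref{lem:sub} to $M=A^TA-I$.
\end{proof}

Proposition \ref{prop:rip} accounts for everything in $\Phi$ except $\ell$. To obtain that term, we use groups of lines to simulate blocks of dimension about $\ell$.

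\begin{proof}[Proof of Theorem \ref{th:main}(b)]
Let $m$ be the least integer such that every family of $K$ independent $d$-dimensional subspaces has an $(s,\eps)$-embedding into $\R^m$. Proposition \ref{prop:rip}, applied to the coordinate blocks of $\R^{Kd}$, gives
\[
m\ge c\min\{Kd,\ s(d+L)/\eps^2,\ s^2d/\eps^2\}.
\]
This suffices if $\ell\le10d$. So assume $\ell>10d$, and in particular $q>e^{10}-2$. Since $d\le\ell\le L$, it is enough to prove
\begin{equation}\label{eq:goal}
m\ge c\min\{sL,\ s^2\ell\}/\eps^2 .
\end{equation}

\emph{Removing independence.} For any vectors $v_1,\dots,v_K$ in a Euclidean space, there are $y_1,\dots,y_K\in\R^m$ such that
\begin{equation}\label{eq:lift}
\Big|\,\Big\|\sum_ja_jy_j\Big\|^2-\Big\|\sum_ja_jv_j\Big\|^2\Big|\le\eps\Big\|\sum_ja_jv_j\Big\|^2
\end{equation}
whenever at most $s$ of the $a_j$ are nonzero. Indeed, for $\eta>0$ the vectors $(v_j,\eta e_j)$ span independent lines. Enlarge these to independent $d$-dimensional subspaces using new coordinates, and embed them into $\R^m$. The images of the vectors $(v_j,\eta e_j)$ stay bounded as $\eta\to0$, and a subsequential limit satisfies \eqref{eq:lift}.

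\emph{The case $s\le3$.} If $\eps\le1/40$, take the points of (AK) with $\delta=4\eps$, which is at least $2/\sqrt K$ because $q>1$. By \eqref{eq:lift}, their squared distances change by at most $4\eps$, so $m\ge c\ell/\eps^2$. If $\eps>1/40$, take the $v_j$ orthonormal. The $y_j$ then have norm at most $3/2$ and mutual distances at least $1$. Comparing volumes gives $K\le4^m$, and again $m\ge c\ell/\eps^2$. This proves \eqref{eq:goal} for $s\le3$.

\emph{The case $s\ge4$.} Put
\[
h=\lfloor\log_9\sqrt q\rfloor\ge c\ell,\qquad K'=\lfloor K/\sqrt q\rfloor,\qquad s'=\lfloor s/2\rfloor\ge2 .
\]
Since $K/\sqrt q=s\sqrt K/\eps=\sqrt q\,s^2/\eps^2$, we have $K'\ge s\sqrt K$ and $K'\ge s^2/\eps^2$. In particular $s'\le K'$ and $\log(eK'/s')\ge L/2$.

Let $\mathcal Z$ be the set of points of $\mathbb Z^h$ of norm at most $\frac32\sqrt h$. The unit cubes centered at these points lie in a ball of radius $2\sqrt h$, so $|\mathcal Z|\le(8\pi e)^{h/2}\le9^h\le\sqrt q$. For a unit vector $u$, rounding $\sqrt h\,u$ gives a point $z\in\mathcal Z$ with $\ip zu\ge\sqrt h/2$. Hence $\operatorname{conv}\mathcal Z$ contains the ball of radius $\sqrt h/2$ about the origin.

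Place a copy $\mathcal Z_i$ of $\mathcal Z$ in each of the $K'$ blocks of $\R^{K'h}$. Let $v_1,\dots,v_K$ list all these points, padded with zeros, and take $y_j$ as in \eqref{eq:lift}. The list contains the standard basis. Let $B\in\R^{m\times K'h}$ have the corresponding $y_j$ as columns, each of squared norm at least $1/2$. By \eqref{eq:lift}, every linear relation among at most three of the $v_j$ also holds among the $y_j$. Each nonzero point of $\mathcal Z$ differs by a signed basis vector from a point of $\mathcal Z$ of smaller $\ell^1$ norm. Induction on this norm gives $y_j=Bv_j$ for all $j$.

Let $M=B^TB-I$, and fix $T\subseteq[K']$ of size $s'$ and real numbers $(a_i)_{i\in T}$. For $z_i,z_i'\in\mathcal Z_i$, the vectors $x=\sum_{i\in T}a_iz_i$ and $x'=\sum_{i\in T}a_iz_i'$ lie in a common span of at most $s$ of the $v_j$. By \eqref{eq:lift}, the quadratic form of $M$ has norm at most $\eps$ on this span. Therefore
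\[
|x^TMx'|\le\eps\|x\|\|x'\|\le\tfrac94\,h\,\eps\sum_ia_i^2 .
\]
By bilinearity, the bound $|x^TMx'|\le\frac94h\eps\sum_ia_i^2$ extends to $z_i,z_i'\in\operatorname{conv}\mathcal Z_i$. Take $z_i=z_i'=\frac12\sqrt h\,u_i$, where $u_i$ is any unit vector in block $i$. We obtain $|u^TMu|\le9\eps\|u\|^2$ for every $s'$-block-sparse $u$. Proposition \ref{prop:rip}, with parameters $(K',h,s',9\eps)$, now gives
\[
m\ge c\min\{K'h,\ s\min\{sh,L\}/\eps^2\}.
\]
Since $K'\ge s^2/\eps^2$ and $h\ge c\ell$, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Complexity}

Theorem \ref{th:K} requires only orthogonalization and a generic choice of each $p_k$. Algorithm \ref{alg} runs for $O(\log(Kd))$ rounds, and by Lemma \ref{lem:far} each round takes $O(1)$ draws in expectation. Each semidefinite program has $O(K^2d^2)$ variables and $2\binom Ks+2$ matrix inequalities, so its size is polynomial for fixed $s$. Our analysis assumes that these programs are solved exactly. When the second term of $\Phi$ is the smallest, a Gaussian matrix already has the optimal order.

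\section{Comparative Analysis}

\subsection{Independence and Margins}

The number of vectors in \cite{ang} does not depend on the dimensions of the classes. Our two theorems combine to give a bound with the same feature, which can be far smaller than $K$.

\begin{corollary}\label{cor:free}
Let $S_1,\dots,S_K$ be nonzero independent subspaces of arbitrary dimensions. There is a matrix $A$ with at most $\min\{K,\ C\,\Phi(K,1,s,\eps)\}$ rows that maps every class onto a line, keeps any $s$ of these lines independent, and satisfies
\begin{equation}\label{eq:sep}
\gamma(AS_I,AS_J)\le\eps\qquad\text{for all disjoint nonempty $I,J$ with }|I|+|J|\le s .
\end{equation}
If $s\ge L$, every matrix with all $AS_k\ne\{0\}$ that satisfies \eqref{eq:sep} has at least $c\,\Phi(K,1,s,\eps)$ rows.
\end{corollary}

\begin{proof}
The map \eqref{eq:collapse} has $K$ rows and sends the classes to the coordinate axes. Either use it alone, or compose it with an $(s,\eps/4)$-embedding of the axes from Theorem \ref{th:main}(a) and apply \eqref{eq:margin}.

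For the converse, choose unit vectors $y_k\in AS_k$. Let $a$ have at most $s$ nonzero entries and put $y=\sum_ka_ky_k$. Assign each index in the support of $a$ independently and uniformly to $I$ or $J$, and write $y=y_I+y_J$ accordingly. Then
\[
\E\ip{y_I}{y_J}=\tfrac14(\|y\|^2-\|a\|^2),\qquad\E(\|y_I\|^2+\|y_J\|^2)=\tfrac12(\|y\|^2+\|a\|^2).
\]
By \eqref{eq:sep}, $|\ip{y_I}{y_J}|\le\frac\eps2(\|y_I\|^2+\|y_J\|^2)$. So $|\|y\|^2-\|a\|^2|\le\eps(\|y\|^2+\|a\|^2)$. This gives $\|y\|^2\le3\|a\|^2$, and then $|\|y\|^2-\|a\|^2|\le4\eps\|a\|^2$. Apply Proposition \ref{prop:rip} to $[y_1\ \cdots\ y_K]$ with $d=1$ and $\delta=4\eps$.
\end{proof}

\subsection{Comparison with Earlier Bounds}

\textit{1. Upper bounds.} For every fixed $s$, Theorem \ref{th:main} gives the order
\[
\min\{Kd,\ \eps^{-2}(d+\log(2+\eps^2K))\}.
\]
For $s=2$ this upper bound also follows by applying \cite[Theorem 1.2]{jain} to nets. For general $s$, that route gives $O(\eps^{-2}\log(2+\eps^4\binom Ks9^{sd}))$. When $s\ge3$ is fixed and $\eps\ge K^{-1/2}$, this is no better than a random projection. For example, take $K$ lines, $s=3$ and $\eps^2=(\log K)/K$. These earlier bounds are of order $K$, while the optimum is of order $K\log\log K/\log K$. Similarly, reducing the dimension to $K/2$ costs an error of $O(K^{-1/2})$ on all triples, in place of $O(\sqrt{\log K/K})$.

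\textit{2. Lower bounds.} An $(s,\eps)$-embedding of the coordinate axes of $\R^K$ is a matrix with the restricted isometry property. The standard lower bounds on its number of rows have the orders $sL$ and $\min\{K,s/\eps^2\}$ \cite{fr}. For $s\ge L$, Proposition \ref{prop:rip} and Theorem \ref{th:main}(a) show that the optimum is
\[
\Theta\big(\min\{K,\ \eps^{-2}s\log(eK/s)\}\big).
\]
The threshold $s\ge L$ has the right order. If $s=o(L)$ and $\eps^2=sL/K$, the displayed expression is of order $K$, but the third term of $\Phi$ is $K(s/L)(1+\log(2+L/s))=o(K)$.

\section{Conclusion}

Exactly $K$ projection vectors are needed to keep $K$ classes nonzero and independent, and they can be chosen so that no margin between complementary groups of classes gets worse (Theorem \ref{th:K}). Preserving the geometry of any $s$ classes at a time takes $\Theta(\Phi(K,d,s,\eps))$ vectors in the worst case, throughout the range of the parameters (Theorem \ref{th:main}). We leave two questions open. One is whether the embedding can be computed in time polynomial in $s$ as well as in $K$ and $d$. The other is the optimal dimension for the margin condition \eqref{eq:sep} alone when $s=o(\log K)$. For $s=2$ this is the classical problem of packing nearly orthogonal lines.

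\end{document}
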